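# Alignment at Every Width in High-dimensional Single-teacher Networks with Unit-norm Neurons and Convex Monotone or Even Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

The neurons of a two-layer student network are often seen to align with those of its teacher. Even for one teacher neuron, existing proofs for over-parameterized students rely on a particular activation or on enough width to track a mean-field limit. We give a proof based on convexity of the kernel.

We study the population squared loss with Gaussian inputs in $\mathbb R^d$, one teacher neuron, unit-norm neurons, and fixed positive output weights summing to one. The activation $\sigma$ is non-affine, and is either convex and monotone, or even. We prove that every local minimum is aligned when the width is less than $d$. Under a regularity condition that allows finitely many kinks, the same holds at *every* width once $d$ exceeds a constant depending only on $\sigma$. Both results extend to trained positive output weights when $\mathbb E\sigma'^2\le\mathbb E\sigma^2$.

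In the same dimensions, with fixed output weights and a kernel analytic in the angle, gradient flow aligns every student from almost every initialization. Some condition on the dimension is necessary: for each $d\ge10$, there is a convex increasing activation for which adding neurons creates a spurious local minimum.

## 1 Introduction

Much of the theory of neural network training concerns very wide networks, whose neurons barely move (Jacot et al., 2018; Du et al., 2019). Networks of moderate width behave differently. In teacher-student experiments, their neurons travel far and end up pointing along the teacher's neurons.

Anonymous studied this *alignment phenomenon* for one ReLU teacher neuron and $m$ students in the plane. They settled $m\le2$ and reduced the general case to conjectures about *angular distance (AD) functions*, which are positive semi-definite kernels depending only on an angle. They suggested that the method should apply more widely. This raises a question that is not specific to ReLU: *Which property of the kernel forces alignment, however many students there are?*

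The difficulty is that the teacher attracts the students while the students repel one another. A large group could lock into a rigid arrangement that keeps every member away from the teacher.

In this paper, we show that convexity of the kernel in the cosine of the angle prevents this in high dimension. Our setting has Gaussian inputs, the population loss, one teacher, unit-norm neurons, and fixed positive output weights of sum one. It covers non-affine convex monotone activations, non-constant even activations, GELU and SiLU.

- **Landscape (Theorem 3.1).** Every local minimum is aligned if $m<d$. For regular kernels, this holds for all $m$ when $d\ge d_0(\sigma)$. Positive output weights may also be trained if $\mathbb E\sigma'^2\le\mathbb E\sigma^2$.
- **Explicit dimensions (Theorem 4.1).** With fixed output weights, $d\ge3$ suffices for softplus, $d\ge4$ for SiLU, and $d\ge5$ for GELU.
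- **Training (Theorem 5.1).** If $m<d$ or $d\ge d_0(\sigma)$, the output weights are fixed, and the kernel is analytic in the angle, then gradient flow almost surely converges to alignment. This includes every non-constant even polynomial.
- **Necessity (Theorems 6.1 and 6.2).** Neither the dimension condition nor convexity can be dropped.

The main idea is to let the teacher move. By rotation invariance, a point that is stable under motions of the students is also stable under motions of the teacher. We compare the forces on the teacher with those on its nearest student. Convexity gives the contribution of every other student the same sign, so the number of students plays no role.

### 1.1 Related works

For ReLU, Xu and Du (2023) prove that randomly initialized gradient descent learns one teacher neuron with several students. Zimmermann et al. (2026) show that ReLU local minima with positive output weights lie in the teacher's span. Thus, for ReLU with trained lengths, our statement about local minima already follows from their work. Martin et al. (2023) prove global convergence for the quadratic activation, and Logarajah et al. (2026) obtain benign landscapes for totally positive kernels by counting zeros. With several ReLU teachers, spurious minima exist (Safran and Shamir, 2018).

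For general activations, a single student is governed by the information exponent, the lowest positive degree in the Hermite expansion of $\sigma$ (Ben Arous et al., 2021). The closest results for interacting unit-norm students are those of Mahankali et al. (2023), for quartic activations, and Glasgow et al. (2025), for information exponent $k\ge4$ and width $d^{\Theta(k)}$. They compare the network with its mean-field limit and obtain small loss with polynomial time and sample size. We give no rate, but we treat every width, describe the whole landscape, and obtain exact alignment of every neuron.

Several of our tools have precedents. Perturbing into an unused dimension is standard in low-rank optimization (Journée et al., 2010). Panigrahy et al. (2018) view students and teachers as opposite charges and use the trace of the Hessian. Criscitiello et al. (2024) prove synchronization for mutually *attracting* particles with convex increasing kernels, and our Theorem 6.2 resembles their non-convex example. Theorem 6.1 adapts the jamming of root systems studied by Cohn et al. (2011).

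## 2 Preliminaries

Let $x\sim\mathcal N(0,I_d)$ with $d\ge2$. The teacher $v$ and the students $u_1,\dots,u_m$ are unit vectors. Throughout, $\sigma$ is non-affine and locally absolutely continuous, with $\mathbb E\sigma^2,\mathbb E\sigma'^2<\infty$ under the standard Gaussian.

Let $c_n$ be the square of the $n$-th normalized Hermite coefficient of $\sigma$. The *kernel* is $K(t)=\sum_n c_nt^n$. It satisfies $K(u\cdot w)=\mathbb E[\sigma(u\cdot x)\sigma(w\cdot x)]$, and $f(\theta)=K(\cos\theta)$ defines the corresponding AD function. The loss is

$$L=\tfrac12\mathbb E\Big(\sum_i\rho_i\sigma(u_i\cdot x)-\sigma(v\cdot x)\Big)^2=\tfrac12\sum_{i,j}\rho_i\rho_jK(u_i\cdot u_j)-\sum_i\rho_iK(u_i\cdot v)+\tfrac12K(1).\tag{1}$$

We consider two models.

- **(F)** The weights $\rho_i>0$ are fixed and sum to $1$, for example $\rho_i=1/m$.
- **(T)** The weights $\rho_i>0$ are trained, and $\mathbb E\sigma'^2\le\mathbb E\sigma^2$.

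The ReLU model of Anonymous is an instance of (T), with $w_i=\rho_iu_i$. Every activation satisfies the inequality in (T) after a large constant is added to it.

The kernel is analytic on $(-1,1)$ and $C^1$ on $[-1,1]$, with $K(1)=\mathbb E\sigma^2$ and $K'(1)=\mathbb E\sigma'^2$. Moreover,
$$(1-a^2)|K''(a)|\le2\big(K'(1)-K'(|a|)\big)\to0\quad\text{as }|a|\to1.$$
The squared gradient of $a=u\cdot w$ on the spheres is $O(1-a^2)$, so $L$ is $C^2$. Terms of the form $K''(a)\cdot O(1-a^2)$ are read as zero at $a=\pm1$.

**Definition 2.1.** *The kernel has **monotone type** if it is convex and nondecreasing on $[-1,1]$. It has **even type** if $\sigma$ is even. It is **regular** if, for some $\gamma\in[0,\frac12]$, the function $(1-t)^\gamma K''(t)$ is bounded between positive constants on $[\frac12,1)$.*

In both types $K$ is strictly convex, and $c_n>0$ for some even $n\ge2$. In monotone type, $K'>0$ on $(-1,1]$.

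**Observation 2.2.** *Convex monotone activations have monotone type. The kernel is regular if $\sigma=\sigma_0+\sum_kJ_k(z-\alpha_k)_+$, where the sum is finite and $\mathbb E\sigma_0''^2<\infty$.*

*Proof.* Let $X,Y$ be standard Gaussians with correlation $t$. Then $K'(t)=\mathbb E[\sigma'(X)\sigma'(Y)]$, and $K''(t)=\mathbb E[\sigma''(X)\sigma''(Y)]$ for smooth $\sigma$. Ornstein–Uhlenbeck smoothing preserves convexity and replaces $K(t)$ by $K(rt)$. Letting $r\uparrow1$ proves the first claim.

For $0<t<1$, the quantity $\sqrt{K''(t)}$ is a seminorm of $\sigma$, and it stays bounded for $\sigma_0$. For the sum of kinks, its square is $\sum_{k,l}J_kJ_l\,p_t(\alpha_k,\alpha_l)$, where $p_t$ is the density of $(X,Y)$. As $t\uparrow1$, the diagonal terms have order $(1-t)^{-1/2}$ and the others vanish. Hence $\gamma=\frac12$ if there is a kink, and $\gamma=0$ otherwise. □

A student is *aligned* if $u_i=v$. In even type we also allow $u_i=-v$, which computes the same function.

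**Observation 2.3.** *In either type, $L=0$ implies that all students are aligned.*

*Proof.* We have $2L=\sum_nc_n\|\sum_i\rho_iu_i^{\otimes n}-v^{\otimes n}\|^2$. Take an even $n\ge2$ with $c_n>0$ and contract with $e^{\otimes n}$ for $e\perp v$. This gives $u_i=\pm v$, and then $\sum_i\rho_i=1$. In monotone type $c_1>0$, so $\sum_i\rho_iu_i=v$, which excludes $-v$. □

## 3 Alignment phenomenon and the basic case

A point is *stable* if the gradient of $L$ vanishes there and its Hessian is positive semi-definite. Every local minimum is stable.

A point is *stalled* if it has a non-aligned student and one of the following holds:

- the type is monotone, $K'(-1)=0$, and there is exactly one non-aligned student, located at $-v$;
- the type is even, $K''(0)=0$, and the non-aligned students form an orthonormal family in $v^\perp$.

**Theorem 3.1.** *Let $K$ have monotone or even type, and consider (F) or (T). Assume that either*

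1. *$m<d$, or*
2. *$K$ is regular and $d\ge d_0(\sigma)$, where $d_0(\sigma)$ is a constant independent of $m$ and of the weights.*

*Then every stable point is either stalled, or has all students aligned and zero loss. Stalled points are not local minima. In particular, every local minimum is aligned and global.*

If all students at a stable point are aligned, then $L=\frac12K(1)(\sum_i\rho_i-1)^2=0$. We therefore fix a stable point with a non-aligned student. In even type, we change signs so that $u_j\cdot v\ge0$ for all $j$.

We may assume that *no* student is aligned.

- Under (F), freeze the aligned students and let $\mu$ be the total weight of the others. Then $L$ is $\mu^2$ times the loss of the remaining students with weights $\rho_j/\mu$. This is a smaller instance of (F).
- Under (T), put $R(w)=\sum_j\rho_jK(w\cdot u_j)-K(w\cdot v)$. Stationarity in the weights gives $R(u_j)=0$ for all $j$, so $2L=-R(v)$. An aligned student would force $L=0$, contrary to Observation 2.3.

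Let $u=u_i$ be a student nearest to $v$, and write
$$\rho=\rho_i,\quad t=u\cdot v<1,\quad a_j=u_j\cdot u,\quad b_j=u_j\cdot v\le t,\quad\beta=\sum_j\rho_jb_jK'(b_j).$$
In both types, $0\le K'(b_j)\le K'(t)$. We keep this notation through Section 5.1. The proof rests on three lemmas.

**Lemma 3.2.** *(teacher lemma) The point remains stable when $v$ is treated as a variable. In particular,*
$$\sum_j\rho_jK'(b_j)u_j=\beta v,\tag{2}$$
$$\sum_j\rho_jK''(b_j)(u_j\cdot e)^2\le\beta\qquad\text{for every unit }e\perp v.\tag{3}$$
*Either $t\ge0$ and $K'(t)>0$, or the point is stalled and is not a local minimum.*

*Proof.* For $v'$ near $v$, choose a rotation $Q(v')$ depending smoothly on $v'$, with $Q(v')v=v'$ and $Q(v)=I$. Writing $U$ for the tuple of students, we have $L(U,v')=L(Q(v')^{-1}U,v)$. Composition with a smooth map preserves stability. Equations (2) and (3) are the first- and second-order conditions in $v$, and (3) gives $\beta\ge0$.

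Suppose the type is monotone and $t<0$. Then $\beta\ge0$ forces $K'(b_j)=0$ for all $j$. Hence every student equals $-v$ and $K'(-1)=0$. Moving $u$ alone gives second derivative $-\rho K'(1)\sum_{j\ne i}\rho_j$, so there is no other student.

Suppose the type is even and $t=0$. Then all $b_j$ vanish, and (3) with $e=u$ gives $K''(0)=0$. Tilting $u$ toward $v$ gives second derivative $-\rho\sum_{j\ne i}\rho_ja_jK'(a_j)$, so $a_j=0$ for $j\ne i$. Every student is a nearest one here, so the students are orthonormal.

In both cases the point is stalled. Moving $v$ slightly, toward $u$ in the even case, strictly increases $\sum_j\rho_jK(u_j\cdot v)$. The inverse rotation of the students therefore lowers $L$. □

From now on, $0\le t<1$ and $K'(t)>0$, and we seek a contradiction. Define
$$G=\sum_{j\ne i}\rho_j\big(K'(a_j)-K'(b_j)\big)(a_j-b_j).$$
Every term of $G$ is nonnegative, because $K$ is convex.

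**Lemma 3.3.** *(comparison lemma) For every unit vector $e$ orthogonal to $u$ and $v$,*
$$\frac{G}{1-t}+(1+\rho)\big(K'(t)-\beta\big)\le\sum_{j\ne i}\rho_jK''(a_j)(u_j\cdot e)^2.\tag{4}$$

*Proof.* Put $X=tK'(t)-\sum_{j\ne i}\rho_ja_jK'(a_j)$. Stationarity in $u$ and equation (2) read
$$\sum_{j\ne i}\rho_jK'(a_j)u_j=K'(t)v-Xu,\qquad\sum_{j\ne i}\rho_jK'(b_j)u_j=\beta v-\rho K'(t)u.$$
Subtract them and take the inner product with $u-v$. This gives
$$\frac G{1-t}+K'(t)-\beta=\rho K'(t)-X.\tag{5}$$

Now move the student and the teacher together, along
$$u(\tau)=u\cos\tau+e\sin\tau,\qquad v(\tau)=v\cos\rho\tau+e\sin\rho\tau.$$
At $\tau=0$, their inner product has first derivative $0$ and second derivative $2\rho-t(1+\rho^2)$. By (1) and Lemma 3.2,
$$0\le\frac{L''(0)}\rho=X+\rho\beta-2\rho K'(t)+\sum_{j\ne i}\rho_j\big(K''(a_j)-\rho K''(b_j)\big)(u_j\cdot e)^2.$$
Use $K''(b_j)\ge0$ and eliminate $X$ by (5). □

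It remains to bound $K'(t)-\beta$ from below. Let
$$T(b)=K(b)-bK'(b)=c_0-\sum_{n\ge2}(n-1)c_nb^n.$$
This function decreases on $[0,1]$. Under (T) we have $T(1)\ge0$, and hence
$$T(b)\ge T(|b|)\ge\int_{|b|}^1rK''(r)\,dr.\tag{6}$$
Define
$$D(b)=K'(t)-bK'(b)\ \text{ under (F)},\qquad D(b)=\frac{K'(t)T(b)-T(t)\,bK'(b)}{K(t)}\ \text{ under (T)}.$$
The denominator $K(t)=T(t)+tK'(t)$ is positive by (6).

**Lemma 3.4.** *(mass lemma) Let $b^+=\max(b,0)$. Let $W=1$ under (F) and $W=T/K(1)$ under (T). Then*
$$K'(t)-\beta\ge\sum_j\rho_jD(b_j),\qquad D(b_j)\ge(1-b_j^+)K'(t)W(b_j)\ge0.\tag{7}$$
*In particular, $K'(t)-\beta\ge\rho D(t)>0$.*

*Proof.* Under (F), the first inequality is an equality. Under (T), we use $R(u)=0$, convexity, and the inner product of (2) with $u$:
$$K(t)=\sum_j\rho_jK(a_j)\ge\sum_j\rho_j\big[K(b_j)+K'(b_j)(a_j-b_j)\big]=\sum_j\rho_jT(b_j)+t\beta.$$
Multiply by $K'(t)$ and substitute $tK'(t)=K(t)-T(t)$ to obtain the first inequality.

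The second follows from $b_jK'(b_j)\le b_j^+K'(t)$. Under (T) we also use $T(t)\ge0$, $K(t)\le K(1)$, and $T(t)\le T(b_j)$ when $b_j\ge0$. □

### 3.1 Basic case with $m<d$

*Proof of Theorem 3.1 in case 1.* Since $K'(t)>0$, equation (2) is a nontrivial linear relation among $u_1,\dots,u_m,v$. These vectors span at most $m<d$ dimensions, so some unit vector $e$ is orthogonal to all of them. The right side of (4) is then zero, while its left side is positive by Lemma 3.4. □

## 4 Special cases

When $m\ge d$, there may be no unused direction. We instead average (4) over all unit vectors $e\perp u,v$, assuming $d\ge3$. Together with (7), this gives
$$\frac G{1-t}+\sum_j\rho_jD(b_j)\le\frac1{d-2}\sum_{j\ne i}\rho_jq_jK''(a_j).\tag{8}$$
Here $q_j$ is the squared distance from $u_j$ to the span of $u$ and $v$, so $q_j\le\min(1-a_j^2,\,1-b_j^2)$. In this section we treat two cases where (8) fails term by term.

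### 4.1 Special case when the kernel is smooth and of monotone type

**Theorem 4.1.** *Under (F), suppose $K$ has monotone type and $\mathbb E\sigma''^2<\infty$. Then the conclusion of Theorem 3.1 holds for every $m$ whenever*
$$d\ge2+2\,\mathbb E\sigma''^2/(\mathbb E\sigma')^2.$$

*Proof.* We have $K''\le K''(1)=\mathbb E\sigma''^2$ and $K'(t)\ge K'(0)=(\mathbb E\sigma')^2$. Also $q_j\le2(1-b_j^+)$. By (7), $q_jK''(a_j)/(d-2)\le D(b_j)$ for each $j\ne i$. The left side of (8) contains the additional positive term $\rho D(t)$, a contradiction. □

For softplus, SiLU and GELU, the function $\sigma(z)-z/2$ is even. Hence $K$ is convex, $\mathbb E\sigma'=\frac12$, and $K'(-1)=\frac14-\operatorname{Var}\sigma'$.

For softplus and SiLU, $|\sigma''|$ is at most $\frac14$ and $\frac12$ respectively. The Gaussian Poincaré inequality then gives $K'(-1)\ge0$. For GELU, direct integration gives $\operatorname{Var}\sigma'=\frac1{12}+\frac2{3\sqrt3\pi}<\frac14$ and $\mathbb E\sigma''^2=\frac{\sqrt3}{2\pi}$. So all three have monotone type, and Theorem 4.1 applies for $d\ge3$, $d\ge4$ and $d\ge5$ respectively.

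### 4.2 Special case when the activation is even and no student is close to the teacher

Here and in Section 5.1, $K$ is regular, and $c,C$ denote positive constants depending only on $\sigma$. Regularity gives $K''(a)\le K''(|a|)\le C(1-a^2)^{-\gamma}$. Under (T), it also gives $T(b)\ge c(1-b^2)^{1-\gamma}$ by (6). Thus, in both models,
$$q_jK''(a_j)\le C(1-b_j^2)^{1-\gamma},\qquad D(b_j)\ge cK'(t)(1-b_j^+)(1-b_j^2)^{1-\gamma}.\tag{9}$$

**Lemma 4.2.** *In even type, $0<t\le\frac{11}{12}$ is impossible once $d$ exceeds a constant depending only on $\sigma$.*

*Proof.* Average (3) over $e$, and use $K'(b)\le bK''(b)$ for $b\ge0$. This gives
$$\sum_j\rho_jK''(b_j)(1-db_j^2)\le0.$$
Since $K''(t)>0$, it follows that $t\ge d^{-1/2}$.

Let $p\ge2$ be the least positive degree with $c_p>0$. Then $K'(a)\ge ca^{p-1}$ on $[0,1]$, and $K''(a)\le C|a|^{p-2}(1-a^2)^{-\gamma}$. Consequently,
$$D(b_j)\ge ct^{p-1},\qquad\frac{q_jK''(a_j)}{d-2}\le\frac{C|a_j|^{p-2}}d.$$

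Let $\Lambda\ge2$, and first suppose $|a_j|\ge\Lambda t$. The function $K'$ is odd, and it is convex on $[0,1]$, so $K'(b_j)\le\frac12K'(|a_j|)$. Hence
$$\big(K'(a_j)-K'(b_j)\big)(a_j-b_j)\ge\tfrac14|a_j|K'(|a_j|)\ge c\Lambda^2|a_j|^{p-2}/d.$$
Fix $\Lambda=\Lambda(\sigma)$ so large that this dominates $q_jK''(a_j)/(d-2)$.

If instead $|a_j|<\Lambda t$, then
$$\frac{q_jK''(a_j)}{d-2}\le\frac{C\Lambda^{p-2}t^{p-1}}{\sqrt d}\le D(b_j)$$
for large $d$. Every term on the right of (8) is now dominated, and the term $\rho D(t)>0$ gives a contradiction. □

## 5 Analysis of the general case

### 5.1 Stable points at every width

*Proof of Theorem 3.1 in case 2.* Let $S$ be the left side of (8), and put $E=\sum_j\rho_j(1-b_j^2)^{1-\gamma}>0$. By (8) and (9), $S\le CE/(d-2)$. So a bound $E\le CS$ gives a contradiction for large $d$.

Suppose $t\le\frac{11}{12}$. Lemma 4.2 handles even type. In monotone type, $E\le CS$ follows from (9), because $K'(t)\ge K'(0)>0$.

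It remains to treat $s:=1-t<\frac1{12}$, in either type. Call $j$ *near* if $1-b_j\le2s$, and *far* otherwise.

*Far students.* We claim that for far $j$ and $b=b_j$,
$$D(b)\ge c\big[(1-b^2)^{1-\gamma}+s^{1-\gamma}K'(b)\big].\tag{10}$$

- Let $b\ge\frac12$. Under (F), $D(b)\ge K'(t)-K'(b)$. Under (T), $D(b)\ge c(T(b)-T(t))$. Both bounds are at least $c\int_b^tK''\ge c(1-b)^{1-\gamma}$, because $1-b>2s$. This implies (10).
- Let $|b|<\frac12$. Then (9) gives $D(b)\ge c$.
- Let $b\le-\frac12$. Under (F), $D(b)\ge K'(t)\ge c$. Under (T), apply (6) to the two nonnegative terms $K'(t)T(b)$ and $T(t)|b|K'(b)$.

Thus the far students contribute at most $CS$ to $E$.

*Near students.* Let $M$ be their total weight. They contribute at most $Cs^{1-\gamma}M$ to $E$. By the triangle inequality, $a_j,b_j\in[1-6s,1]$ for near $j$. On this interval $K''\ge cs^{-\gamma}$, so
$$G\ge cs^{-\gamma}\sum_{j\text{ near},\,j\ne i}\rho_j(a_j-b_j)^2.\tag{11}$$

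The inner product of (2) with $u-tv$ gives $\sum_j\rho_jK'(b_j)(a_j-tb_j)=0$. We bound the last factor in three cases:

- for $j=i$, it equals $1-t^2\ge s$;
- for other near $j$, it equals $sb_j+(a_j-b_j)\ge s/2-(a_j-b_j)^2/s$;
- for far $j$, its absolute value is at most $\sqrt{2s(1-b_j^2)}$, by Cauchy–Schwarz in $v^\perp$.

Since $c\le K'(b_j)\le C$ for near $j$, we obtain
$$sM\le\frac Cs\sum_{j\text{ near},\,j\ne i}\rho_j(a_j-b_j)^2+C\sum_{j\text{ far}}\rho_jK'(b_j)\sqrt{s(1-b_j^2)}.$$
Multiply by $s^{-\gamma}$. The first term becomes at most $CG/s$, by (11). For the second, $\gamma\le\frac12$ gives
$$s^{1/2-\gamma}(1-b^2)^{1/2}\le s^{1-\gamma}+(1-b^2)^{1-\gamma},$$
so (10) applies. Hence $s^{1-\gamma}M\le CS$, and therefore $E\le CS$. None of the constants depends on $m$ or on the weights. □

### 5.2 Gradient flow

**Theorem 5.1.** *Under (F), let $K$ have monotone or even type. Suppose that $f(\theta)=K(\cos\theta)$, restricted to $[0,\pi]$, extends analytically to a neighborhood of that interval. Assume $m<d$ or $d\ge d_0(\sigma)$. Then, from almost every initialization, the gradient flow of $L$ on the product of spheres converges to a point where every student is aligned.*

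The hypothesis holds for non-constant even polynomials, ReLU, leaky ReLU, the absolute value and GELU. It implies regularity, because $f'(0)=0$ and
$$K''(\cos\theta)=\frac{f''(\theta)-f'(\theta)\cot\theta}{\sin^2\theta}=\frac{f'''(0)}{2\theta}+O(1).$$

Stalled points have no direction of negative curvature, so the usual saddle-avoidance theorem does not cover them. We treat them first.

**Lemma 5.2.** *Under the hypotheses of Theorem 5.1, the initializations that converge to a stalled point form a null set.*

*Proof.* Fix a stalled point. Let $A$ be its set of aligned students, $B$ the set of the others, and $\mu=\sum_{j\in B}\rho_j>0$. After sign changes, the students in $A$ equal $v$. Constants in this proof may depend on the whole network.

Choose local coordinates $(\xi,z,y)$ centered at the point:

- $\xi$ collects the components orthogonal to $v$ of the students in $A$.
- In even type, $z=(u_j\cdot v)_{j\in B}$, and $y$ describes the directions of the projections of these students onto $v^\perp$.
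- In monotone type, $z$ is the component orthogonal to $v$ of the single student in $B$, and $y$ is absent.

The set $N=\{\xi=0,\,z=0\}$ is invariant, because $K'(0)=0$ or $K'(-1)=0$ respectively. It contains all nearby stalled points.

Every term of (1) involving $B$ has zero Hessian at the point. The other terms have Hessian
$$K'(1)\Big(\Big|\sum_{j\in A}\rho_j\xi_j\Big|^2+\mu\sum_{j\in A}\rho_j|\xi_j|^2\Big).$$
So the linearized flow is $\dot\xi=-H\xi$, $\dot z=0$, $\dot y=0$, with $H\succeq3\lambda I$ for some $\lambda>0$.

Let $V$ be a small product of coordinate balls. We write $\varepsilon$ for quantities that tend to zero as $V$ shrinks, and $\tau$ for time. Let $Z$ be the Borel set of points whose forward orbits stay in $V$ and converge to a point of $N$. We show that $Z$ is null.

*Step 1: orbits in $Z$ approach $N$ exponentially fast.* In monotone type, put $\zeta=|z|$. In even type, put $\zeta=|Pv|$, where $P$ projects onto the span of the students in $B$. In both cases $\zeta=(1\pm\varepsilon)|z|$. We claim that for some $p\ge3$,
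$$\tfrac d{d\tau}\zeta^2\ge c|z|^p-C|\xi||z|^{p-1}\qquad\text{when }|\xi|\le|z|.\tag{12}$$

In monotone type, analyticity gives $f(\pi-r)=f(\pi)+\kappa r^p+O(r^{p+1})$ with $\kappa>0$ and $p\ge3$. At $\xi=0$, the student in $B$ has weight $\mu$ and sees a teacher of net weight $\mu$. Hence $\dot z=\mu^2p\kappa|z|^{p-2}z+O(|z|^p)$. Restoring $\xi$ changes this by $O(|\xi||z|^{p-2})$, which proves (12).

In even type, let $p$ be the least positive degree with $c_p>0$. Forces between students of $B$ lie in their span. So for $j\in B$,
$$(I-P)\dot u_j=\rho_j\mu K'(z_j)(I-P)v+O(|\xi||z|^{p-2}).$$
Let $\Gamma=I+O(\varepsilon)$ be the Gram matrix of these students. Differentiating $P$ gives
$$\tfrac d{d\tau}\zeta^2=2\sum_{j\in B}\big(v\cdot(I-P)\dot u_j\big)(\Gamma^{-1}z)_j.$$
Now (12) follows from $z_jK'(z_j)\ge cz_j^p$ and $|K'(z_j)|\le C|z_j|^{p-1}$.

Since $\dot\xi$ vanishes on $N$, we also have
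$$\tfrac d{d\tau}|\xi|\le-3\lambda|\xi|+\varepsilon(|\xi|+|z|).$$
Fix a small $\delta>0$ and then shrink $V$. While an orbit stays in $V$, it cannot leave the region $\{|\xi|\le\delta\zeta,\ \zeta>0\}$, and $\zeta$ increases there. An orbit in $Z$ has $\zeta\to0$, so it never enters this region. Thus $|z|\le C|\xi|$ along it, and the last display yields
$$|\xi(\tau)|+|z(\tau)|\le\varepsilon e^{-2\lambda\tau}.\tag{13}$$

*Step 2: $Z$ contains at most one point for each $(\xi,y)$.* Take two orbits in $Z$ with the same initial $\xi$ and $y$, and let $\Delta$ denote their difference. The velocities $\dot\xi$ and $\dot z$ vanish on $N$. They depend on $y$ only through terms in which $K'$ is evaluated near $0$, where it is smooth. Their $y$-derivatives are therefore $O(|\xi|+|z|)$.

Put $\eta=|\Delta\xi|+e^{-2\lambda\tau}|\Delta y|$. By (13) and the form of the linearization,
$$\dot\eta\le-2\lambda\eta+\varepsilon(\eta+|\Delta z|),\qquad\tfrac d{d\tau}|\Delta z|\ge-\varepsilon(\eta+|\Delta z|).$$
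For $\varepsilon<\lambda/2$, the initial inequality $\eta\le|\Delta z|$ persists. Hence $|\Delta z(\tau)|\ge e^{-2\varepsilon\tau}|\Delta z(0)|$. By (13), this forces $\Delta z(0)=0$.

Fubini's theorem now shows that $Z$ is null. The stalled set is compact, so finitely many neighborhoods $V$ cover it. An orbit converging to a stalled point lies in one of the corresponding sets $Z$ at some integer time. The flow maps are $C^1$ diffeomorphisms, so the lemma follows. □

*Proof of Theorem 5.1.* We use two published results.

1. A gradient trajectory of a $C^1$ globally subanalytic function converges if it stays in a compact subset of the domain (Kurdyka, 1998).
2. For a $C^1$ diffeomorphism, the points converging to fixed points whose differential has an eigenvalue of modulus greater than one form a null set (Lee et al., 2019).

Extend $L$ to a bounded neighborhood of the product of spheres by normalizing each $u_j$. The assumption on $f$ makes this extension globally subanalytic, so every trajectory converges to a stationary point. The second result, applied to the time-one map, shows that the limit is almost surely stable. By Lemma 5.2, it is almost surely not stalled. By Theorem 3.1, it is aligned. □

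## 6 Counterexamples

Both examples use (F) with equal weights. The first shows that $d_0$ must depend on $\sigma$. It also shows that over-parameterization can create spurious minima, since the same activation has none when $m<d$.

**Theorem 6.1.** *Let $d\ge10$ and $m=2d(d-1)-5$. There is a smooth convex increasing activation, with entire kernel, for which $L$ has a local minimum with every student more than $60^\circ$ from the teacher. From a nonempty open set of initializations, gradient flow keeps every student that far away forever.*

*Proof.* Start with the vectors $\pm e_k\pm e_l$ for $k<l$, and delete the five vectors $-(e_1+e_2),\dots,-(e_9+e_{10})$. Call these five pairs of axes *marked*. After normalization, we obtain a configuration $U_0$ of $m$ unit vectors with pairwise inner products at most $\frac12$. Their sum has length $\sqrt5$ and points along $e_1+\dots+e_{10}$. Each vector has inner product at most $1/\sqrt5<0.45$ with that unit direction.

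*Step 1: infinitesimal rigidity.* We work with the unnormalized vectors. Let $\psi$ assign to each vector a tangent velocity, such that no inner product at angle $60^\circ$ increases to first order. We show that $\psi$ is an infinitesimal rotation.

Let $p,q,r$ denote signed basis vectors on distinct axes. Write $\omega(p,q)=\psi(p+q)\cdot p$ and $[pq|r]=\psi(p+q)\cdot r$. Tangency gives $\omega(p,q)=-\omega(q,p)$. Whenever $p+q$ and $p+r$ are both present, the constraint is
$$\omega(p,q)+\omega(p,r)+[pq|r]+[pr|q]\le0.\tag{14}$$

Consider three axes containing no marked pair. The left sides of (14) sum to zero over all signs and orders, so each vanishes. Summing over the signs of $q$ and $r$ gives $\bar\omega(p,q)+\bar\omega(p,r)=0$, where $\bar\omega(p,q)=\omega(p,q)+\omega(p,-q)$.

Any unmarked pair extends to four axes containing no marked pair. The three resulting equations force $\bar\omega(p,q)=0$. So on unmarked pairs, $\omega$ is odd in each argument. After subtracting an infinitesimal rotation, we may assume that $\omega=0$ on unmarked pairs, and that $\omega(e_k,e_l)=0$ on marked pairs $\{k,l\}$. On triples with no marked pair, $[pq|r]$ is then symmetric in $p,q$ and antisymmetric in $q,r$, so it vanishes.

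Now let $p,q$ lie on the axes of a marked pair $\{k,l\}$. The constraints $[rp|q]+[rq|p]\le0$ sum to zero over the signs of $p$ and $q$, so they are equalities. In particular, $[rp|q]$ is odd in both $p$ and $q$.

If $p+q$ is present, add (14) to its version with $p$ and $q$ exchanged. This gives $[pq|r]\le0$ for both signs of $r$. Hence $[pq|r]=0$, both constraints are equalities, and $[pr|q]=-\omega(p,q)$. The last quantity vanishes at $(p,q)=(e_k,e_l)$. By oddness, $[pr|q]=0$ for all signs, and then $\omega(p,q)=0$. Thus $\psi=0$.

*Step 2: local rigidity.* Let $\mathcal O$ be the orbit of $U_0$ under the orthogonal group. Every configuration sufficiently close to $\mathcal O$, but not on it, has a pairwise inner product above $\frac12$. Otherwise, take a sequence of exceptions approaching $\mathcal O$, and rotate each so that its nearest point in $\mathcal O$ is $U_0$. A limit of the normalized differences is a nonzero $\psi$ orthogonal to all infinitesimal rotations. This contradicts Step 1.

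*Step 3: the trap.* Let $\bar u$ be the unit vector along $\sum_ju_j$, and set
$$\Omega=\{U:\operatorname{dist}(U,\mathcal O)\le\delta,\ \bar u\cdot v\ge1-\delta\}.$$
For small $\delta$, we have $u_j\cdot v\le0.46$ and $|\sum_ju_j|\ge1$ throughout $\Omega$. By Step 2 and compactness, there is $\delta'>0$ such that some pairwise inner product is at least $\frac12+\delta'$ whenever $\operatorname{dist}(U,\mathcal O)=\delta$.

For large $n$, take
$$\sigma(z)=e^{\sqrt n\,z-n/2}+\big(\sqrt{n+e^{0.48n}}-\sqrt n\big)z,\qquad K(t)=e^{nt}+e^{0.48n}t.$$
Omit the constant terms of (1). On $\mathcal O\cap\Omega$, the loss is $O(e^{n/2})$. Where $\operatorname{dist}(U,\mathcal O)=\delta$, it is at least $ce^{(1/2+\delta')n}-O(e^{0.48n})$, which is larger.

Where $\bar u\cdot v=1-\delta$, rotate all students together until $\bar u=v$. The result lies in $\Omega$, and the loss falls by at least $\frac\delta me^{0.48n}-e^{0.46n}>0$.

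So the minimum of $L$ on $\Omega$ is attained only in the interior. The points of $\Omega$ with loss below the boundary minimum form a nonempty open set, which gradient flow cannot leave. □

The second example shows that positive semi-definiteness and monotonicity of the kernel do not suffice, even in high dimension.

**Theorem 6.2.** *Let $K(t)=\epsilon t+t^5$ with $\epsilon=\frac1{100}$, and let $m=2$. For every $d\ge2$, the loss has a non-aligned local minimum.*

*Proof.* Write $u_{1,2}=sw\pm\sqrt{1-s^2}\,w'$ with $w,w'$ orthonormal, and put $\alpha=w\cdot v$. Then $u_{1,2}\cdot v=s\alpha\pm Q$ with $Q^2\le2(1-\alpha)$. For $0<s<\epsilon$ and $1-\alpha<\epsilon/100$,
$$\tfrac12\big(K(u_1\cdot v)+K(u_2\cdot v)\big)\le\epsilon s\alpha+s^5+20s^3(1-\alpha)+20s(1-\alpha)^2\le K(s),$$
with equality at $\alpha=1$. Up to a constant, the loss in this region is therefore at least
$$g(s)=\tfrac14K(2s^2-1)-K(s),$$
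with equality at $w=v$. Since $g'(0)=-\epsilon<0$ and $g'(\epsilon)>0$, the minimum of $g$ on $[0,\epsilon]$ is attained at an interior point $s_*$. Taking $s=s_*$ and $w=v$ gives the local minimum. □

## 7 Conclusion

We studied alignment with one teacher neuron, Gaussian inputs and unit-norm students. For regular kernels of monotone or even type, in models (F) and (T), every local minimum is aligned at every width once the dimension exceeds a constant depending on the activation. With fixed output weights and a kernel analytic in the angle, gradient flow reaches alignment almost surely. Without a condition on the dimension, the students can jam away from the teacher.

Our results concern the population loss and give no convergence rate. We also leave open signed output weights, trained weights when $\mathbb E\sigma'^2>\mathbb E\sigma^2$, and the smallest width at which jamming occurs. For $d\ge10$, that width lies between $d$ and $2d(d-1)-5$.

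## References

Anonymous. Analysis of alignment phenomenon in simple teacher-student networks with finite width. Manuscript under double-blind review.

G. Ben Arous, R. Gheissari, and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.

H. Cohn, Y. Jiao, A. Kumar, and S. Torquato. Rigidity of spherical codes. *Geometry & Topology*, 2011.

C. Criscitiello, Q. Rebjock, A. D. McRae, and N. Boumal. Synchronization on circles and spheres with nonlinear interactions. arXiv:2405.18273, 2024.

S. S. Du, X. Zhai, B. Póczos, and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.

M. Glasgow, D. Wu, and J. Bruna. Propagation of chaos in one-hidden-layer neural networks beyond logarithmic time. arXiv:2504.13110, 2025.

A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

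M. Journée, F. Bach, P.-A. Absil, and R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM Journal on Optimization*, 2010.

K. Kurdyka. On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier*, 1998.

J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 2019.

T. J. Logarajah, J. Knoblauch, and L. Sharrock. On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861, 2026.

A. Mahankali, J. Z. HaoChen, K. Dong, M. Glasgow, and T. Ma. Beyond NTK with vanilla gradient descent: A mean-field analysis of neural networks with polynomial width, samples, and time. *NeurIPS*, 2023.

S. Martin, F. Bach, and G. Biroli. On the impact of overparameterization on the training of a shallow neural network in high dimensions. arXiv:2311.03794, 2023.

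R. Panigrahy, A. Rahimi, S. Sachdeva, and Q. Zhang. Convergence results for neural networks via electrodynamics. *ITCS*, 2018.

I. Safran and O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. *ICML*, 2018.

W. Xu and S. S. Du. Over-parameterization exponentially slows down gradient descent for learning a single neuron. *COLT*, 2023.

J. P. Zimmermann, M. Grillo, A. Balakin, and G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.
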